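# ORACLE ROUTING WITHOUT AN ORACLE: DISTILLATION FROM PARTIALLY EXPERT TEACHERS FOR ARBITRARY STUDENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A pretrained teacher is often accurate on part of the input space and wrong on the rest. An oracle that knew the split would copy the teacher on the first part and learn the second from labels. Attempts to imitate this oracle have relied on uncertainty scores or on assumptions about the shape of the split. We prove that neither is statistically necessary. For every student class and every teacher, we construct a learner that, from $n$ examples with $K$ classes, matches the best routing up to a factor $O(\log nK)$ under every data distribution. All subsets of the input space compete, and nothing is paid for describing the best one. No convexity, smoothness or realizability is assumed. The proof rests on an entropy theorem: a region that is cheap to relearn is also cheap to find. The logarithmic factor is optimal. Our oracle must tolerate a reweighting of the inputs in its region. Without that requirement, an oracle cost $r$ can be matched only as $r^{2/3}$, and this exponent is exact.

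## 1 INTRODUCTION

Knowledge Distillation (KD) trains a student on the predictions of a teacher (Hinton et al., 2015). It helps when these predictions are close to the Bayes Class Probabilities (BCPs), and it passes on the teacher's mistakes when they are not. Anonymous (2027) study *partially expert teachers* (PETs), for which both situations occur on different inputs. Under strong quasi-convexity, smoothness and realizability, they bound the error of stochastic gradient descent (SGD) by a teacher cost on the distilled inputs plus a one-hot cost on the others. Minimizing the bound gives a routing rule. That rule depends on the unknown BCPs, so they substitute uncertainty estimates and leave open a formal guarantee for the substitute.

The underlying question is whether any learner can do as well as the best routing. There is reason to doubt it. A sample of $n$ inputs admits $2^n$ routings, and each input comes with one noisy label. Model selection charges the logarithm of the number of candidates divided by $n$, which here is a constant. One can restrict the routings to a small family, but the region where a teacher fails need not have a simple description.

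We show that no restriction is needed. The reason is easiest to see for deterministic binary labels. Call a student *$k$-repairable* if the student class has VC dimension at most $k$ on the set where that student disagrees with the teacher. If the $k$-repairable students shatter a set $Z$, then one of them disagrees with the teacher on all of $Z$, and hence $|Z|\le k$. So these students form a class of dimension at most $k$, however many different disagreement regions they have. We establish this principle for noisy labels, any number of classes, and teachers that are nowhere exactly right.

**Contributions** Our results determine the statistical price of not knowing where a teacher is expert.

- **An oracle inequality for every student class.** One learner, using only labels and teacher predictions, competes with all routings up to a factor $O(\log nK)$ (Theorem 1). The oracle may also use a labeled sample from the whole input space to learn inside its region.
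- **Matching lower bounds.** The factor $\log nK$ is optimal for all $n$ and $K$ (Proposition 2). Against an oracle that is not charged for reweighting, the optimal exponent is $2/3$ (Theorem 2).
- **The role of computation.** Under a standard cryptographic assumption, Theorem 1 has no general polynomial-time implementation (Proposition 3). For students with small median bias, a simple clipping rule attains the pointwise minimum of the two errors (Proposition 4).

## 2 RELATED WORKS

**Theory of Imperfect Teachers** Menon et al. (2021) and Dao et al. (2021) relate the student's risk to the teacher's overall distance from the BCPs. Yamamoto & Wainwright (2026) reduce inherited bias and prove minimax rates for kernel models. Zhou (2026) studies regression with a black box of unknown global $L_2$ error and obtains a guarantee against negative transfer. The two regimes in that work correspond to our two constant routings. Li & Zhang (2026) adapt a black box to a Hölder-smooth target. We allow any student class and any spatial pattern of teacher error.

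**Local Use of an Auxiliary Source** Zhang & Chaudhuri (2015) assume that the errors of a weak labeler can be captured by a given class of difference classifiers. Halconruy et al. (2026) localize transfer to the cells of a tessellation. General model selection requires a complexity penalty for the list of candidates (Barron et al., 1999). The closest result with no such structure is the oracle inequality of Donoho & Johnstone (1994). It competes with every keep-or-kill pattern for independent Gaussian means at a logarithmic price. Its proof treats each coordinate separately. Theorem 1 is a counterpart for arbitrary function classes, whose values at individual inputs need not be estimable.

**Tools** Counting shattered patterns goes back to Pajor (1985) and Alon et al. (1997). Our square-root splitting argument is adapted from Mendelson & Vershynin (2003). We need a one-sided version, in which each function has its own region and may deviate from the teacher outside it. Averaging posterior predictions over a net is standard (Yang & Barron, 1999), as are priors that depend symmetrically on the inputs (Catoni, 2007).

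## 3 ANALYSIS OF ROUTING WITH UNKNOWN EXPERTISE

We define the two costs of a routing, state the oracle inequality, and then examine its sharpness. Proofs appear in Appendix B. The letters $c,C$ denote positive absolute constants, and logarithms are natural.

### 3.1 Setup

**Learning Framework** We observe $n\ge2$ i.i.d. pairs $(x_i,y_i)$ from an unknown distribution $\mathcal P$, with $K\ge2$ classes. Put $\Lambda=\log(nK)$. The input set $\mathcal X$ is countable. This only avoids measurability questions, and no bound depends on its size. Write $p(x)$ for the vector of BCPs.

The student class $\mathcal F$ is any nonempty set of maps from $\mathcal X$ to the probability simplex. The teacher $\Phi$ is any such map. A random teacher independent of the sample is covered by conditioning. A learner returns a predictor $\hat p$, whose expected excess cross-entropy is
$$\mathrm{Risk}(\hat p)=\mathbb E\,\mathrm{KL}\big(p(x)\,\|\,\hat p(x)\big).$$
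Let $h^2(a,b)=\frac12\sum_k(\sqrt{a_k}-\sqrt{b_k})^2$ be the squared Hellinger distance. The approximation error of the student class is $\varepsilon_{\mathcal F}=\inf_{f\in\mathcal F}\mathbb E\,h^2(p(x),f(x))$.

**Teacher Cost** A *routing* is a set $D\subseteq\mathcal X$. Inputs in $D$ are learned from labels and the others are left to the teacher, at cost
$$c_{\mathrm T}(D)=\mathbb E\big[h^2(p(x),\Phi(x))\,\mathbb 1\{x\notin D\}\big].$$
This is at most half the teacher's excess cross-entropy outside $D$.

**One-hot Cost** For a finite input sequence $z$, let $f(z)$ be the law of independent labels $Y_z$ drawn from $f$ at its entries. Repeated inputs receive independent labels. Define the minimax redundancy
$$\mathrm{red}(z\mid u)=\inf_q\ \sup_{f\in\mathcal F}\ \mathbb E_{Y_u\sim f(u)}\,\mathrm{KL}\big(f(z)\,\|\,q(\cdot\mid Y_u)\big).$$
It is the least total excess cross-entropy that can be guaranteed when the labels at $z$ are predicted one after another, given labels at $u$.

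For a sequence $v$, let $R(v\mid u)$ be the maximum of $\mathrm{red}(z\mid u)$ over all *reweightings* $z$ of $v$. These are the sequences no longer than $v$ whose entries occur in $v$. Fix an integer $n_0\ge0$ and set
$$c_{\mathrm{OH}}(D)=\frac1n\,\mathbb E\,R(x_D\mid u).$$
Here $x_D$ lists those of $n$ random inputs that lie in $D$, and $u$ consists of $n_0$ further random inputs.

Thus the oracle is told $D$ and receives $n_0$ free labeled examples. It then pays the optimal price for learning $\mathcal F$ on the sampled inputs in $D$, whatever their multiplicities.

### 3.2 The Oracle Inequality

**Theorem 1.** *For every $\mathcal F$, every $\Phi$ and every $n_0\le cn/\Lambda^2$, the output of Algorithm 1 satisfies, for every distribution $\mathcal P$,*
$$\mathrm{Risk}(\hat p)\le C\Lambda\Big[\varepsilon_{\mathcal F}+\inf_{D\subseteq\mathcal X}\big\{c_{\mathrm T}(D)+c_{\mathrm{OH}}(D)\big\}+\frac1n\Big].\tag{1}$$

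The best $D$ may depend on the true BCPs in any way. The learner is given no family of candidate regions, no uncertainty scores, and no bound on the teacher's error. In particular, (1) competes with the routing produced by every uncertainty score, however accurate.

### 3.3 Interpreting the One-hot Cost

The one-hot cost of Anonymous (2027) is the gradient noise of SGD at the true parameter. Ours is a minimax quantity, which makes it meaningful for any class. Familiar arguments bound it.

**Proposition 1.** *(i) Suppose that for every set of at most $n$ points of $D$ there are $N$ maps such that each $f\in\mathcal F$ is matched by one of them, $g$, with $\mathrm{KL}(f(x)\|g(x))\le\eta^2$ at all those points. Then*
$$c_{\mathrm{OH}}(D)\le\frac{\log N}{n}+\mathcal P(D)\,\eta^2.$$
*(ii) For any learner $\hat f$ trained on $(u,Y_u)$,*
$$c_{\mathrm{OH}}(D)\le\mathcal P(D)\ \mathbb E_u\sup_{x\in D,\,f\in\mathcal F}\mathbb E_{Y_u\sim f(u)}\mathrm{KL}\big(f(x)\,\|\,\hat f(x)\big).$$

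If $\log N\le B\eta^{-a}$ on $D$, optimizing (i) gives
$$c_{\mathrm{OH}}(D)\le 2\,\mathcal P(D)^{\frac a{2+a}}(B/n)^{\frac2{2+a}}.$$
Fix $K$ and ignore logarithms. A norm-bounded linear head on bounded features has $a=2$ (Zhang, 2002), so its rate improves from $\sqrt{B/n}$ to $\sqrt{B\,\mathcal P(D)/n}$. For bounded Lipschitz logits, $a$ is the covering dimension of $D$. The rate is then set by the dimension of the teacher's error region, which may be far below that of the data.

Part (ii) covers parametric students, for which labels outside $D$ are informative inside it. The cost is $\mathcal P(D)$ times the worst pointwise error of training on $n_0$ labels.

### 3.4 Optimality

**Proposition 2.** *For all $n$, $K$ and $n_0$ there are $\mathcal F$, $\Phi$ and an input distribution with the following property. For every learner, some $p\in\mathcal F$ gives risk at least $\Lambda/16$ times the bracket in (1).*

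One may ask whether reweighting belongs in the one-hot cost. Remove it, together with the free labels, by setting
$$c^\circ_{\mathrm{OH}}(D)=\frac1n\,\mathbb E\,\mathrm{red}(x_D\mid\varnothing).$$
The price of unknown expertise then becomes polynomial.

**Theorem 2.** *For every $\mathcal F$ and $\Phi$ there is a learner such that, for every $\mathcal P$,*
$$\mathrm{Risk}(\hat p)\le C\Lambda\Big[\varepsilon_{\mathcal F}+\inf_D\Big\{c_{\mathrm T}(D)+\Big(c^\circ_{\mathrm{OH}}(D)+\frac1n\Big)^{2/3}\Big\}\Big].$$
*Conversely, let $K=2$ and let $n$ be the cube of a prime. There are $\mathcal F$, $\Phi$ and an input distribution such that every $p\in\mathcal F$ has a routing with $c_{\mathrm T}(D)=0$ and $c^\circ_{\mathrm{OH}}(D)\le8/n$, while every learner has risk at least $n^{-2/3}/16$ for some $p\in\mathcal F$.*

Knowing the region can also save computation.

**Proposition 3.** *Assume that semantically secure public-key encryption with perfect correctness exists. Then there is a family of binary problems, with efficiently computable students and $p\in\mathcal F$, in which some $D$ has $c_{\mathrm T}(D)=0$ and $c_{\mathrm{OH}}(D)\le1/n$. Membership in $D$ determines the label, but no polynomial-time learner has risk at most $1/4$ throughout the family.*

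## 4 DISTILLATION WITHOUT UNCERTAINTY ESTIMATES

Our learner does not decide input by input whether to trust the teacher. It uses the teacher to build a prior on students, favoring those whose disagreement with the teacher would be cheap to relearn.

### 4.1 Cheap Repairs Are Few

Fix inputs $x_1,\dots,x_m$ with $m\le n$, a sequence $u$, and a preliminary predictor $g$. Write
$$e_i(f)=h\big(f(x_i),\Phi(x_i)\big),\qquad \Delta(f,f')=\sum_{i\le m}h^2\big(f(x_i),f'(x_i)\big).$$
For $S\subseteq\{1,\dots,m\}$, put $x_S=(x_i)_{i\in S}$. For an integer $k\ge1$, let $\mathcal G_k$ be the set of $f\in\mathcal F$ for which some $S$ satisfies
$$R(x_S\mid u)+\sum_{i\notin S}e_i(f)^2+\mathrm{KL}\big(f(u)\,\|\,g(u)\big)\le k.\tag{2}$$
The first two terms are the routing costs when $f$ is the truth. The third limits what the oracle's free labels can reveal about a member of $\mathcal G_k$. It vanishes when $n_0=0$.

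**Theorem 3.** *There is a set $\mathcal N_k\subseteq\mathcal G_k$ with $|\mathcal N_k|\le n^{Ck}$ such that every $f\in\mathcal G_k$ has $\Delta(f,f')\le Ck$ for some $f'\in\mathcal N_k$.*

The class $\mathcal G_k$ is a union over as many as $2^m$ regions, yet its entropy at this scale is only $O(k\log n)$.

### 4.2 Method

For a probability vector $a$, let $\tilde a=(1-\frac1n)a+\frac1{nK}\mathbf 1$. Given $m-1$ labeled examples, a test input $x_m$ and a prior $\pi$, predict
$$\hat p(x_m)=\frac1m\sum_{j=0}^{m-1}\frac{\sum_f\pi(f)\,\tilde f(x_m)\prod_{i\le j}\tilde f_{y_i}(x_i)}{\sum_f\pi(f)\prod_{i\le j}\tilde f_{y_i}(x_i)}.\tag{3}$$

> **Algorithm 1** Distillation by a repair prior
>
> Set $J=\lceil\log_2n\rceil$ and let $g$ predict the uniform distribution. Run $J$ rounds with $m=\lceil n/(4J)\rceil$, then one round with $m=\lceil n/2\rceil$. In each round:
>
> 1. Take $n_0$ unused inputs $u$ and $m-1$ unused labeled examples.
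> 2. For each test input $x_m$, form the nets $\mathcal N_k$, choosing them independently of the order of $x_1,\dots,x_m$.
> 3. Let $\pi\propto\sum_k2^{-k}\,\mathrm{Unif}(\mathcal N_k)$, omitting empty nets, and define $\hat p(x_m)$ by (3).
> 4. Replace $g$ by $\hat p$.
>
> Return $g$.

The short rounds improve $g$ until the third term of (2) is harmless.

### 4.3 An Efficient Special Case

Suppose that any training procedure, such as one-hot SGD, returns $\hat f$ from $\lfloor n/T\rfloor$ labeled examples, where $T=\lceil32\Lambda\rceil\le n$. Let $\mu_k(x)$ be a median of $\hat f_k(x)$. Define its pointwise error and median bias by
$$e(x)=\mathbb E\,h^2(\hat f(x),p(x)),\qquad b(x)=h^2(\mu(x),p(x)).$$
Train $T$ copies on disjoint data. For each $x$ and class $k$, discard the $\lfloor T/4\rfloor$ smallest and $\lfloor T/4\rfloor$ largest predictions, and clip $\Phi_k(x)$ to the range of the rest. Normalize the resulting vector, using the uniform vector if it is zero, and apply $a\mapsto\tilde a$.

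**Proposition 4.** *This predictor satisfies*
$$\mathrm{Risk}(\hat p)\le C\Lambda\Big[\mathbb E\,b(x)+\mathbb E\min\big\{e(x),\,h^2(p(x),\Phi(x))\big\}+\frac1n\Big].$$

The bound has the pointwise form sought by Anonymous (2027), with $e(x)$ evaluated at the true BCPs. The rule combines thresholding with median-based intervals in the spirit of Kuchibhotla et al. (2024). The bound gives no improvement when bias is comparable to variance, as is usual for regularized students. Theorem 1 has no such limitation.

## 5 CONCLUSION

For every student class, ignorance of where the teacher is expert costs at most a logarithmic factor relative to oracle routing, and this factor is sharp. The result needs no model of the teacher's errors, because the complexity of locating a region is controlled by the complexity of relearning it. Information about the region can still bring polynomial gains against the finer benchmark of Theorem 2, and it can make an intractable problem easy.

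# APPENDIX

## A BASIC FACTS AND INEQUALITIES

**Hellinger distance.** On the simplex, $h$ is a metric bounded by $1$. It satisfies $2h^2\le\mathrm{KL}$ and $h^2(a,\tilde a)\le1/n$.

**Comparison with KL.** If all entries of the probability vector $g$ are at least $1/(nK)$, then for all probability vectors $a,b$,
$$\mathrm{KL}(a\|g)\le C\big(\mathrm{KL}(b\|g)+\Lambda h^2(a,b)\big).\tag{4}$$
To see this, let $\psi(v)=2v^2\log v-v^2+1$, so that $\mathrm{KL}(a\|g)=\sum_kg_k\psi(\sqrt{a_k/g_k})$. The ratio of $\psi(v)$ to $(v-1)^2(1+\log_+v)$ is positive and continuous, with limits $1,2,2$ at $0,1,\infty$. It is therefore bounded above and below by positive constants.

Put $v=\sqrt{a_k/g_k}\le\sqrt{nK}$ and $v'=\sqrt{b_k/g_k}$. If $|v-1|\le2|v-v'|$, then $\psi(v)\le C\Lambda(v-v')^2$. Otherwise $|v'-1|\ge|v-1|/2$ and $\log_+v\le\log2+\log_+v'$, so $\psi(v)\le C\psi(v')$. Multiplying by $g_k$ and summing proves (4).

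Applying (4) with $\tilde b$ in place of both $b$ and $g$ gives
$$\mathrm{KL}(a\|\tilde b)\le C\Lambda\big(h^2(a,b)+1/n\big).\tag{5}$$

**Mixtures.** For each index $j$,
$$\mathrm{KL}\Big(a\,\Big\|\sum_l\pi_lb_l\Big)\le\log(1/\pi_j)+\mathrm{KL}(a\|b_j).\tag{6}$$

**Mutual information.** Let $f$ be a finitely supported random element of $\mathcal F$. The true marginal law of the labels minimizes the expected KL divergence. Hence, for any fixed $q$,
$$\mathrm I(f;Y_u)\le\mathbb E\,\mathrm{KL}(f(u)\|q),\qquad \mathrm I(f;Y_z\mid Y_u)\le\mathrm{red}(z\mid u).\tag{7}$$
Labels are independent given $f$, so $\mathrm I(f;Y_z)$ is subadditive over blocks of $z$.

**Fano's inequality.** If a uniform choice among $M$ alternatives is decoded with error probability $P_e$, the mutual information is at least $(1-P_e)\log M-\log2$.

**Packing fact.** Suppose the members of a finite family satisfy $\sum_lh^2(f(z_l),f'(z_l))\ge2\rho+3$ pairwise, and $\mathrm I(f;Y_z)\le\rho$ for every random member. Then the family has at most $4e^{2\rho}$ members.

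Otherwise take $M=\lfloor4e^{2\rho}\rfloor+1\le5e^{2\rho}$ of them. The Hellinger affinity of two label laws is $\prod_l(1-h^2(f(z_l),f'(z_l)))\le e^{-2\rho-3}$. By the Bhattacharyya bound, maximum likelihood errs with probability at most $Me^{-2\rho-3}<1/2$. Fano's inequality then gives information greater than $\rho$, a contradiction.

## B DETAILED PROOFS

### B.1 Proof of Proposition 1

Let $z$ be a reweighting of $x_D$. For (i), take $q$ to be the uniform mixture of the $N$ product laws. By (6), $\mathrm{red}(z\mid u)\le\log N+|x_D|\eta^2$. For (ii), take $q=\hat f(z)$, so that the divergence is a sum of at most $|x_D|$ pointwise terms. In both cases take expectations, using that $|x_D|$ is independent of $u$ and has mean $n\mathcal P(D)$. ∎

### B.2 Proof of Proposition 2

Let inputs be uniform on $2n$ points, and let $\Phi$ always predict class 1. The test input is absent from the training sample with probability at least $1/2$.

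Suppose $K\le n$. Let $\mathcal F$ contain all deterministic labelings by classes 1 and 2. Draw $p$ by giving each point class 2 independently with probability $\delta=n^{-1/2}$, and let $D$ be the set of those points. Then $c_{\mathrm T}(D)=0$, and the uniform binary code gives $c_{\mathrm{OH}}(D)\le\mathcal P(D)\log2$. The bracket in (1) therefore averages at most $2\delta$.

On an unseen input, any learner has expected loss at least the binary entropy of $\delta$. Its average risk is thus at least $\frac12\delta\log(1/\delta)\ge\delta\Lambda/8$, and some $p$ satisfies the claim.

Suppose $K>n$. Let $\mathcal F$ contain all deterministic labelings, and draw $p$ uniformly. The average risk is at least $\frac12\log K\ge\Lambda/4$. The choice $D=\varnothing$ bounds the bracket by $3/2$. ∎

### B.3 Proof of Proposition 3

We use the construction of Kearns & Valiant (1994). An input is a public key together with a ciphertext. For each key pair $(pk,sk)$, the class contains the student that predicts class 2 exactly when the input's key is $pk$ and the ciphertext decrypts to 1 under $sk$. The teacher always predicts class 1. The data are encryptions of uniform bits under one key $pk$, and $D$ is the set of encryptions of 1 under that key.

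The teacher is exact almost everywhere outside $D$. By perfect correctness, every student is constant on $D$, so $R(x_D\mid u)\le\log2$.

Risk at most $1/4$ implies classification error at most $1/(4\log2)<0.37$. An attacker can generate the training sample from $pk$ alone. A polynomial-time learner with this risk would therefore break semantic security. ∎

### B.4 Proof of Proposition 4

Fix $x$ and $k$, and put $s_k=\mathbb E(\sqrt{\hat f_k}-\sqrt{p_k})^2$. Call a prediction $a$ *far* if $(\sqrt a-\sqrt{p_k})^2>8s_k$. Each copy is far with probability at most $1/8$. If an endpoint of the retained interval is far, then more than $T/4$ copies are far. By Hoeffding's inequality this has probability at most $e^{-T/32}$. Similarly, the interval misses $\mu_k$ with probability at most $2e^{-T/8}$.

Thus, except with probability $3/(nK)$, the clipped value $v_k$ is not far and lies between $\Phi_k$ and $\mu_k$. Summing over $k$ gives
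$$\mathbb E\,h^2(v,p)\le\min\{8e(x),\ h^2(\Phi,p)+b(x)\}+3/n.$$
Normalization rescales $\sqrt v$ to unit length, which at most doubles its distance from the unit vector $\sqrt p$. The same bound holds when $v=0$. Apply (5) and average over $x$. ∎

### B.5 Lemmas for the Entropy Bound

Fix $x_1,\dots,x_m$ and a scale $\gamma\ge1/n$. Let $V$ be a finite nonempty family of pairs $(f,S)$ with $f\in\mathcal F$ and $S\subseteq\{1,\dots,m\}$. For a member, put $N_i=\lfloor e_i(f)/\gamma\rfloor$. Given an integer $j\ge0$, call the member

- *low at $(i,j)$* if $N_i\le j$;
- *high at $(i,j)$* if $N_i\ge j+2$ and $i\in S$.

A *pattern* on an index set $Z$ is a collection $\{(i,j_i):i\in Z\}$. The family $V$ *shatters* it if, for every $\sigma\in\{0,1\}^Z$, some member $(f_\sigma,S_\sigma)$ is high where $\sigma_i=1$ and low where $\sigma_i=0$. Subpatterns of a shattered pattern are shattered.

**Lemma 1.** *Suppose $V$ shatters a pattern on $Z\ne\varnothing$. Then $\gamma\le1/2$, and $Z\subseteq S$ for some member $(f,S)$. Let $z$ list each $x_i$, $i\in Z$, exactly $\lceil\gamma^{-2}\rceil$ times. Then $\mathrm I(f_\sigma;Y_z)\ge|Z|/10$ for uniform $\sigma$.*

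*Proof.* The first two claims follow from the member that is high everywhere on $Z$.

The labels depend on $\sigma$ only through $f_\sigma$, so $\mathrm I(f_\sigma;Y_z)=\mathrm I(\sigma;Y_z)$. Let $\epsilon_i$ be the least error probability for guessing $\sigma_i$ from all of $Y_z$. Let $q_l$ be the conditional law of the $l$-th label given the earlier ones. The chain rule gives
$$\mathrm I(\sigma;Y_z)=\sum_l\mathbb E\,\mathrm{KL}\big(f_\sigma(z_l)\,\|\,q_l\big).$$
At a position $l$ belonging to index $i$, guess $\sigma_i=1$ exactly when $h(q_l,\Phi(x_i))\ge(j_i+\frac32)\gamma$. Low members have $e_i<(j_i+1)\gamma$, and high members have $e_i\ge(j_i+2)\gamma$. A wrong guess therefore forces $h(q_l,f_\sigma(x_i))\ge\gamma/2$. The guess is wrong with probability at least $\epsilon_i$, so the $l$-th term is at least $\gamma^2\epsilon_i/2$. Hence
$$\mathrm I(\sigma;Y_z)\ge\sum_{i\in Z}\epsilon_i/2.$$
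On the other hand, independence of the bits and the binary Fano and Pinsker inequalities give
$$\mathrm I(\sigma;Y_z)\ge\sum_{i\in Z}\mathrm I(\sigma_i;Y_z)\ge\sum_{i\in Z}2\big(\tfrac12-\epsilon_i\big)^2.$$
Average the two bounds and use $\epsilon/4+(\frac12-\epsilon)^2\ge7/64>1/10$. ∎

**Lemma 2.** *Let $N$ be a bounded nonnegative integer random variable, and let $B\in\{0,1\}$ be random. Suppose that for every integer $j\ge0$,*
$$\sqrt{\Pr(N\le j)}+\sqrt{\Pr(N\ge j+2,\,B=1)}\le1.\tag{8}$$
*Put $\alpha=\mathbb EB$ and $\beta=\mathbb E[N^2(1-B)]$. Then $(1-\alpha)\,\mathbb E[N^2B]\le30(\beta+\alpha)$.*

*Proof.* Let $F(j)=\Pr(N\le j)$, let $M$ be the least $j\ge0$ with $F(j)\ge1/8$, and put $W=(N-M)_+$.

We first bound $W$. For $j\ge M$ we have $\sqrt{F(j)}\ge1/3$, so (8) gives
$$\Pr(N\ge j+2,\,B=1)\le\big(1-\sqrt{F(j)}\big)^2\le\tfrac12\big(1-F(j)\big).$$
That is, $\Pr(W\ge l+1,B=1)\le\frac12\Pr(W\ge l)$ for $l\ge1$. Multiply by $2l-1$ and sum to obtain $\mathbb E[(W-1)_+^2B]\le\frac12\mathbb EW^2$. Since $W^2\le\frac32(W-1)_+^2+3$, it follows that $\mathbb E[W^2B]\le\frac34(\mathbb E[W^2B]+\beta)+3\alpha$. Thus
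$$\mathbb E[W^2B]\le3\beta+12\alpha.\tag{9}$$

Next we show that
$$(1-\alpha)M^2\le8\beta+3.\tag{10}$$
This is immediate if $M=0$ or if $\Pr(N>M/2,B=0)\ge(1-\alpha)/2$. Otherwise put $j_0=\lfloor M/2\rfloor\le M-1$, so that
$$\Pr(N>j_0,B=0)<(1-\alpha)/2<F(j_0).$$
For $j_0\le j\le M-2$, this implies $\Pr(N\ge j+2,B=1)\ge1-2F(j+1)$. Then (8) gives $\sqrt{F(j)}\le2F(j+1)$. As $F(j+1)<1/8$, we obtain $F(j)\le F(j+1)/2$. Iterating down from $F(M-1)<1/8$ yields $F(j_0)\le2^{-M/2}/4$. Therefore $(1-\alpha)M^2\le\frac12M^22^{-M/2}\le3$, which proves (10).

Finally, $N^2\le2M^2+2W^2$. By (9) and (10),
$$(1-\alpha)\mathbb E[N^2B]\le2\alpha(8\beta+3)+6\beta+24\alpha\le30(\beta+\alpha).\qquad∎$$

**Lemma 3.** *Let $s\ge1$ be an integer and let $t>0$. Suppose that:*

*(a) every member of $V$ has $\sum_{i\notin S}e_i(f)^2\le t$;*

*(b) $\mathrm I(f;Y_{x_S})\le\rho$ for every fixed set $S$ occurring in $V$ and every random member $f$;*

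*(c) every shattered pattern has size at most $d$.*

*Put $\Gamma=\gamma^2\min\{\max_V|S|,\ n/s\}$. If distinct members satisfy $\Delta(f,f')>504(t+\Gamma)+2s\rho+3$, then $|V|\le8\,n^{6d}e^{2s\rho}$.*

*Proof.* **Step 1: a large subfamily does not split.** Say that a nonempty family $U$ *splits* if, for some $(i,j)$, its low members $U_0$ and high members $U_1$ satisfy
$$\sqrt{|U_0|}+\sqrt{|U_1|}>\sqrt{|U|}.$$
Both parts are then nonempty and proper. Let $\mathrm{sh}(U)$ count the patterns shattered by $U$, including the empty one. We claim that a split gives
$$\mathrm{sh}(U)\ge\mathrm{sh}(U_0)+\mathrm{sh}(U_1).\tag{11}$$
A pattern shattered by either part is shattered by $U$. A pattern shattered by both cannot contain a pair $(i,j')$, because $U_0$ would require $j'+2\le j$ and $U_1$ would require $j+2\le j'$. Adjoining $(i,j)$ to it gives a pattern shattered by $U$ and by neither part. This map is injective, which proves (11).

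Let $V'$ be a largest subfamily of $V$ that does not split. Singletons do not split, so $V'$ exists. Induction on $|U|$ using (11) gives $\mathrm{sh}(U)\ge\sqrt{|U|/|V'|}$ for every nonempty $U\subseteq V$.

A pair $(i,j)$ in a shattered pattern has $j+2\le1/\gamma\le n$, so there are at most $n^2$ such pairs. By (c), $\mathrm{sh}(V)\le(n^2+1)^d\le n^{3d}$. Hence $|V|\le n^{6d}|V'|$.

**Step 2: half of that subfamily shares one region.** Draw $(f,S)$ uniformly from $V'$. Put $\alpha_i=\Pr(i\in S)$ and $\beta_i=\mathbb E[e_i^2\mathbb 1\{i\notin S\}]$. By (a), $\sum_i\beta_i\le t$.

Since $V'$ does not split, Lemma 2 applies to each pair $(N_i,\mathbb 1\{i\in S\})$. Using $\gamma^2N_i^2\le e_i^2\le2\gamma^2(N_i^2+1)$, we get
$$(1-\alpha_i)\,\mathbb E\big[e_i^2\mathbb 1\{i\in S\}\big]\le62(\beta_i+\gamma^2\alpha_i).$$
Let $H$ be the union of the sets of $s$ further independent uniform members of $V'$. Then $\Pr(i\notin H)=(1-\alpha_i)^s$, so
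$$\mathbb E\sum_{i\notin H}e_i(f)^2\le63t+62\gamma^2\sum_i\alpha_i(1-\alpha_i)^{s-1}\le63(t+\Gamma).$$
The last step uses $\sum_i\alpha_i\le\max|S|$ and $\alpha(1-\alpha)^{s-1}\le1/s$.

Fix an $H$ for which the average over $f$ is at most $63(t+\Gamma)$. By Markov's inequality, at least half of $V'$ satisfies $\sum_{i\notin H}e_i(f)^2\le126(t+\Gamma)$.

**Step 3: one region holds few separated members.** By the triangle inequality, indices outside $H$ contribute at most $504(t+\Gamma)$ to $\Delta(f,f')$ for any two members of this half. Indices in $H$ therefore contribute more than $2s\rho+3$. By (b) and subadditivity, the labels at $x_H$ carry at most $s\rho$ information about any random member. The packing fact gives $|V'|/2\le4e^{2s\rho}$. ∎

### B.6 Proof of Theorem 3

Take a finite subset of $\mathcal G_k$ with $\Delta(f,f')>26000k$ for all distinct pairs. Attach to each function a set $S$ witnessing (2). At most one function has $S=\varnothing$, since two such functions would have $\Delta\le4k$.

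Fix $b\in\{1,\dots,m\}$ and let $V$ consist of the pairs with $|S|=b$, assuming there are any. We apply Lemma 3 with
$$\gamma^2=50k/b,\qquad s=1,\qquad t=k,\qquad\Gamma=50k.$$
Condition (a) follows from (2).

Let $S$ occur in $V$, and let $z$ be any reweighting of $x_S$. For every random member $f$, (2) and (7) give
$$\mathrm I(f;Y_z)\le\mathrm I(f;Y_u)+\mathrm I(f;Y_z\mid Y_u)\le k+R(x_S\mid u)\le2k.\tag{12}$$
Taking $z=x_S$ proves (b) with $\rho=2k$.

Suppose $V$ shatters a pattern of size $21k$. By Lemma 1, its index set lies in some $S$ occurring in $V$, and $\gamma\le1/2$. The sequence $z$ of that lemma has length
$$21k\lceil\gamma^{-2}\rceil\le42k\gamma^{-2}\le b,$$
so it is a reweighting of $x_S$. Lemma 1 gives information at least $2.1k$, contradicting (12). Thus (c) holds with $d=21k$.

Since $504\cdot51k+4k+3\le26000k$, Lemma 3 gives $|V|\le8n^{126k}e^{4k}$. Summing over $b$, every such separated set has at most $n^{Ck}$ elements. A separated set of maximum size is the required net. ∎

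### B.7 Proof of Theorem 1

**The mixture predictor.** Suppose that $\pi$ depends on $x_1,\dots,x_m$ only through their multiset, and not on their labels. We claim that the predictor (3) satisfies
$$m\,\mathrm{Risk}(\hat p)\le\mathbb E\inf_{f}\Big\{\log\frac1{\pi(f)}+C\Lambda\big(\Delta(p,f)+1\big)\Big\}.\tag{13}$$
By convexity, its risk is at most the average risk of the $m$ summands in (3). The $j$-th summand uses only the first $j$ labels. Exchanging $x_{j+1}$ and $x_m$ preserves the prior and the joint law of the inputs and those labels. Its risk therefore equals the expected excess loss of the Bayes mixture on the $(j+1)$-th example.

By the chain rule, these losses sum to
$$\mathbb E\,\mathrm{KL}\Big(p(x_1,\dots,x_m)\,\Big\|\sum_f\pi(f)\tilde f(x_1,\dots,x_m)\Big).$$
Now (5), (6) and $m\le n$ give (13). All entries of $\hat p$ are at least $1/(nK)$, so the same is true of $g$ in every round.

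**One round.** Fix $f\in\mathcal F$ and $D\subseteq\mathcal X$. Put
$$\varepsilon=\mathbb E\,h^2(p(x),f(x)),\qquad r=\varepsilon+c_{\mathrm T}(D)+c_{\mathrm{OH}}(D)+1/n.$$
Let $\kappa$ and $\kappa'$ be the risks of $g$ before and after the round. Take $S=\{i:x_i\in D\}$, and let $k$ be the least positive integer satisfying (2) for this $f$ and $S$. Then
$$\mathbb Ek\le1+n\,c_{\mathrm{OH}}(D)+2m\big(\varepsilon+c_{\mathrm T}(D)\big)+Cn_0(\kappa+\Lambda\varepsilon).$$
For the first term of (2), we used that $R(v\mid u)$ cannot decrease when $v$ is extended. For the second, we used the triangle inequality. For the third, we used (4) and the independence of $u$ and $g$.

By Theorem 3, some $f'\in\mathcal N_k$ has $\log(1/\pi(f'))\le Ck\log n$ and $\Delta(p,f')\le2\Delta(p,f)+Ck$. Apply (13) conditionally on $u$ and $g$. Whenever $\Lambda n_0\le m$, this gives
$$\kappa'\le C_*\Lambda\Big(\frac nm\,r+\frac{n_0}m\,\kappa\Big)\tag{14}$$
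for an absolute constant $C_*\ge1$.

**All rounds.** Set $c=1/(16C_*)$. Since $J\le2\Lambda$, we have $n_0\le n/(8C_*\Lambda J)$. Thus $\Lambda n_0\le m$ in every round. The algorithm uses at most $n/4+n/2+(J+1)n_0\le n$ examples.

In a short round, $n/m\le4J$, so (14) gives $\kappa'\le4C_*\Lambda Jr+\kappa/2$. The initial risk is at most $\log K$. After $J$ rounds,
$$\kappa\le8C_*\Lambda Jr+\frac{\log K}n\le9C_*\Lambda Jr.$$
In the last round, $n/m\le2$, so
$$\kappa'\le2C_*\Lambda r+\frac{\kappa}{4J}\le5C_*\Lambda r.$$
The algorithm does not depend on $f$ or $D$. Taking the infimum over both proves (1). ∎

### B.8 Proof of Theorem 2

**Upper bound.** Take $m=n$. For positive integers $k,t$, let $\mathcal G_{k,t}$ contain the functions $f\in\mathcal F$ for which some $S$ satisfies
$$\mathrm{red}(x_S\mid\varnothing)\le k,\qquad\sum_{i\notin S}e_i(f)^2\le t.$$
Set $s=\lceil(n/k)^{1/3}\rceil$ and $\gamma^2=1/s$. Any finite family of such pairs satisfies (a) of Lemma 3, and satisfies (b) with $\rho=k$ by (7).

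The sequence in Lemma 1 consists of $s$ copies of a subsequence of some $x_S$. Its labels carry at most $sk$ information, so (c) holds with $d=10sk$. Also $\Gamma\le n/s^2\le sk$. As in Appendix B.6, Lemma 3 gives a net of $\mathcal G_{k,t}$ with size at most $n^{Csk}$ and $\Delta$-radius at most $C(t+sk)$.

Give the uniform distribution on this net a weight proportional to $2^{-k-t}$, and predict by (3). Fix $f$ and $D$, define $\varepsilon$ as before, and take the least $k,t$ that work for $S=\{i:x_i\in D\}$. With $r_0=c^\circ_{\mathrm{OH}}(D)+1/n$,
$$\mathbb Ek\le nr_0,\qquad\mathbb Et\le1+2n\big(\varepsilon+c_{\mathrm T}(D)\big),\qquad sk\le n^{1/3}k^{2/3}+k.$$
By (13) and Jensen's inequality,
$$\mathrm{Risk}(\hat p)\le C\Lambda\big(\varepsilon+c_{\mathrm T}(D)+r_0^{2/3}+r_0\big).$$
If $r_0\le1$, the last term is absorbed by the preceding one. If $r_0>1$, the claim follows from the trivial bound $\mathrm{Risk}(\hat p)\le\Lambda$.

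**Lower bound.** Let $n=q^3$ with $q$ prime, and put $\ell=\lceil4q/\log q\rceil$. Let inputs be uniform on $\mathbb F_q^\ell\times\mathbb F_q$. For $\theta\in\mathbb F_q^\ell$, define
$$D_\theta=\{(a,b):b=\langle\theta,a\rangle\}.$$
These sets have mass $1/q$, and their pairwise intersections have mass $1/q^2$.

Let $\Phi=(\frac12,\frac12)$ everywhere. Let $f_\theta=(\frac12+\delta,\frac12-\delta)$ on $D_\theta$ and $f_\theta=\Phi$ elsewhere, with $\delta^2=1/(4q)$. Take $\mathcal F=\{f_\theta\}$, so that $4q\le\log|\mathcal F|\le5q$. On $D_\theta$ we have $\mathrm{KL}(f_\theta(x)\|\Phi(x))\le4\delta^2=1/q$.

If $p=f_\theta$, then $c_{\mathrm T}(D_\theta)=0$. On $x_{D_\theta}$, use the equal mixture of the product laws of $f_\theta$ and $\Phi$. By (6), its redundancy is at most
$$\log2+\frac1q\max_{\theta'\ne\theta}M_{\theta'},$$
where $M_{\theta'}$ counts the sampled inputs in $D_\theta\cap D_{\theta'}$. Each count is binomial with mean $q$, so
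$$\mathbb E\max_{\theta'\ne\theta}M_{\theta'}\le\log\sum_{\theta'\ne\theta}\mathbb Ee^{M_{\theta'}}\le5q+(e-1)q\le7q.$$
Hence $c^\circ_{\mathrm{OH}}(D_\theta)\le8/n$.

Now draw $\theta$ uniformly. Comparison with $\Phi$ in (7) shows that the training sample carries at most $n/q^2=q$ information about $\theta$. By Fano's inequality, every decoder errs with probability at least $1/2$.

The first coordinates of distinct $f_\theta$ have squared $L_2$ distance $2\delta^2(1/q-1/q^2)\ge1/(4q^2)$. Decode $\theta$ by the function nearest to $\hat p$. Whenever this fails, the squared distance from $\hat p_1$ to the truth is at least $1/(16q^2)$. Pinsker's inequality gives an average risk of at least
$$2\cdot\frac12\cdot\frac1{16q^2}=\frac{n^{-2/3}}{16}.\qquad∎$$

## C LIMITATIONS AND FUTURE WORK

- Algorithm 1 is a statistical construction. It returns a mixture of students and may require exhaustive search. Proposition 3 excludes a general efficient version, but leaves open an implementation that uses an optimization oracle for $\mathcal F$.
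- The one-hot cost averages the oracle's error along its learning curve. For regular parametric classes, this can exceed the final error by a logarithmic factor. We also do not know whether the oracle can be given $cn/\Lambda$ free labels in place of $cn/\Lambda^2$.
- The oracle does not use the teacher's correctness outside $D$ to infer the truth inside $D$. No general theorem can allow this. On $\{1,\dots,2n\}\times\{0,1\}$, let $f_a$ assign class 2 exactly to the points $(j,a_j)$, and let the teacher always predict class 1. Agreement with the teacher outside its error region determines $f_a$. Yet for uniform inputs and uniform $a$, every learner has average risk at least $\frac12\log2$. Which classes permit this stronger form of transfer remains open.
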